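\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{setting}{Setting}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{Short Proofs of Validity for Network-Assisted\\ Conformal Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Predictions of a node attribute often use covariates computed from the network itself, and these covariates are dependent across nodes. Lunde, Levina and Zhu showed that split conformal prediction is nevertheless valid in finite samples under joint exchangeability. They also showed that it is asymptotically conditionally valid for suitable scores, including scores from kernel regression. We give short, self-contained proofs of their three theorems, all based on the rank of the test score. The finite-sample theorem reduces to one identity and a classical count. The saving is greatest for the conditional theorems, whose deepest ingredients become Chebyshev's inequality and the continuity of translation in $L^1$. The shorter argument also removes the assumptions that the covariates have bounded support and a density bounded above and below.
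\end{abstract}

\section{Introduction}

When individuals are linked by a network, their place in it can help to predict their attributes. A regression for a response $Y$ may therefore combine ordinary covariates $X$ with a network statistic $\hat Z$, such as a degree or a spectral embedding. All of these statistics come from the same graph, so the rows of the resulting data set are dependent, even when the individuals were sampled independently.

Conformal prediction is well suited to this problem because it relies on symmetry and does not need independence. Lunde, Levina and Zhu \cite{LLZ} proved that if neither the law of the data nor the construction of $\hat Z$ depends on how the nodes are labeled, then the split conformal set $\widehat C_n$ for a test node $N$ satisfies
\begin{equation}\label{eq:marginal}
P(Y_N\in\widehat C_n)\ge 1-\alpha .
\end{equation}
This is their Theorem 1. When $\hat Z_N$ estimates a population quantity $Z_N$, their Theorems 2 and 3 give conditions for
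\begin{equation}\label{eq:conditional}
P(Y_N\in\widehat C_n\mid X_N,Z_N)=1-\alpha+o_P(1),
\end{equation}
first for stable estimators of the conditional distribution function and then for kernel regression. We prove all three theorems at full strength and keep their numbering. Comparisons refer to the arXiv version of \cite{LLZ}.

The original proof of \eqref{eq:marginal} uses a general proposition on transformations of invariant laws and a cited lemma on quantiles. Ours takes a few lines and uses neither. For this theorem we claim economy only: the count at its center is the textbook one, and we offer no simpler idea than that.

Our main contribution is the proof of \eqref{eq:conditional}, which is where most of the work in \cite{LLZ} lies. For kernel regression, that paper replaces estimated covariates by true ones one at a time, differentiates a ratio of sums, and bounds its denominator from below over the whole support. It then appeals to three outside theorems \cite{CWZ,GG,GKP}. We observe that, after normalization, all the kernel weights are within $o_P(1)$ of the values of one probability density that concentrates at the origin. A single mean and variance calculation then handles both the numerator and the denominator. It is needed at only one random point, because a rank is a sum of pairwise comparisons.

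The uniform bounds and the three outside theorems thus drop out, and so do the assumptions that served them. Lunde, Levina and Zhu asked whether their support and density conditions could be relaxed. Our proof works for every density on $\R^q$.

Section \ref{sec:related} reviews earlier work and attributes the ideas we use. Section \ref{sec:setup} fixes the model and the algorithm, Section \ref{sec:main} states the results, and Section \ref{sec:discussion} discusses their limits. The proofs are in the Appendix.

\section{Related Work}\label{sec:related}

\subsection{Conformal Prediction}

The general theory is presented in \cite{VGS,ABB}. Its basic device is to count over relabelings and then take expectations, as in the classical analysis of permutation tests \cite{Hoeffding}. The proof in \cite{LLZ} uses this device through Lemma 1 of \cite{TBCR}. The fact that equivariant maps preserve exchangeability goes back to \cite{DV,Commenges}. Its application to network covariates under joint exchangeability is due to \cite{LLZ}, and our proof of Theorem \ref{thm:marginal} rests on the same observation.

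The score we use for conditional validity is that of Chernozhukov, W\"uthrich and Zhu \cite{CWZ}. So is the plan of approximating the normalized rank by a uniform variable (their Lemma 1 and Theorem 3). Proposition \ref{prop:rank} is a version of their result. They work from uniform convergence of an empirical distribution function, whereas we compare two scores at a time. Recent treatments of conditional coverage include \cite{Conrad,Laplante,MPZ}.

\subsection{Network-Assisted Prediction and Kernel Regression}

Symmetry arguments have also been developed for graph neural networks \cite{Huang}, non-uniform node sampling \cite{Lunde}, general group actions \cite{DY,SY}, and dyadic regression with missing entries \cite{LYLZ}. These papers widen the scope of conformal prediction. We know of no later work that shortens the proof of \eqref{eq:conditional} for kernel regression on network covariates.

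When covariates are observed exactly, the analysis of a kernel average through its mean and variance goes back to Parzen \cite{Parzen}. Devroye and Wagner \cite{DW} proved consistency of kernel regression for an arbitrary covariate density. Proposition \ref{prop:average} is a calculation of this classical kind. The tail condition on the kernel, and its use to discard distant observations, come from Greblicki, Krzy\.zak and Pawlak \cite{GKP}. We pass from a fixed response value to a random one by the grid argument familiar from the Glivenko--Cantelli theorem. Kernel methods with estimated covariates or distances are studied under smoothness assumptions in \cite{MRS,GKBD}. None of the results in this section is assumed in our proofs.

\section{Problem Setup and the Conformal Prediction Algorithm}\label{sec:setup}

\subsection{Jointly Exchangeable Models}

There are $N=2n+1$ nodes. Node $i$ has a response $Y_i\in\R$ and covariates $X_i\in\R^d$. The $N\times N$ matrix $A$ records the connections, which may be weighted or directed. For a permutation $\sigma$ of the nodes, write $Y^\sigma=(Y_{\sigma(i)})_i$, and likewise for other vectors, and write $A^\sigma=(A_{\sigma(i)\sigma(j)})_{i,j}$. All maps are assumed measurable.

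\begin{assumption}\label{as:exch}
For every permutation $\sigma$, $(Y^\sigma,X^\sigma,A^\sigma)\stackrel{d}{=}(Y,X,A)$.
\end{assumption}

Equivalently, the array $(Y_i,Y_j,X_i,X_j,A_{ij})_{i,j}$ is jointly exchangeable, which is the form used in \cite{LLZ}.

\begin{setting}[Sparse Graphon Model]\label{set:graphon}
The triples $(Y_i,X_i,\xi_i)$ are i.i.d., and $\xi_i$ is uniform on $[0,1]$. Independently of them, the unordered pairs of nodes carry i.i.d.\ uniform variables $\eta_{\{i,j\}}$. Given a symmetric graphon $\psi\ge0$ and a sparsity level $\rho_n$, set $A_{ii}=0$ and $A_{ij}=\one(\eta_{\{i,j\}}\le\rho_n\psi(\xi_i,\xi_j))$ for $i\ne j$.
\end{setting}

Assumption \ref{as:exch} holds in this setting, since relabeling the nodes only permutes each of two independent i.i.d.\ families.

\subsection{Network Covariates}

The network covariates $\hat Z=(\hat Z_1,\dots,\hat Z_N)=\zeta(A,X)$ take values $\hat Z_i\in\R^p$. Degrees and neighborhood averages of $X$ are examples, and both have the following symmetry.

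\begin{assumption}\label{as:equiv}
For every permutation $\sigma$, $\hat Z^\sigma=\zeta(A^\sigma,X^\sigma)$ almost surely.
\end{assumption}

\subsection{Split Conformal Prediction}

The training set is $\mathcal D_1=(Y_i,X_i,\hat Z_i)_{i\le n}$. The set $I=\{n+1,\dots,N\}$ consists of $n$ validation nodes and the test node $N$. A score function $s$ assigns to each $j\in I$ the score $S_j=s(Y_j,X_j,\hat Z_j;\mathcal D_1)$. Fix $\alpha\in(0,1)$ and let $k=\lceil(1-\alpha)(n+1)\rceil$.

\begin{algo}[Split Conformal Prediction]\label{alg}
Let $\hat d$ be the $k$th smallest of $S_{n+1},\dots,S_{2n}$, with $\hat d=\infty$ if $k=n+1$. This is their empirical quantile of level $(1-\alpha)(1+1/n)$. Return
\[
\widehat C_n=\{y: s(y,X_N,\hat Z_N;\mathcal D_1)\le\hat d\}.
\]
\end{algo}

For $j\in I$, define the rank $R_j=\#\{i\in I:S_i<S_j\}$. We have $\hat d<S_N$ exactly when at least $k$ validation scores are strictly below $S_N$. Therefore, with or without ties,
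\begin{equation}\label{eq:rank}
Y_N\in\widehat C_n\iff R_N<k .
\end{equation}

\section{Main Results: Validity from the Rank of the Test Score}\label{sec:main}

\subsection{Finite-Sample Unconditional Validity}

At least $k$ nodes of $I$ have rank below $k$, and by symmetry the test node is as likely as any other to be among them. This gives the first theorem.

\begin{theorem}[Finite-Sample Validity]\label{thm:marginal}
If Assumptions \ref{as:exch} and \ref{as:equiv} hold, then the triples $(Y_i,X_i,\hat Z_i)_{i\le N}$ are exchangeable and Algorithm \ref{alg} satisfies \eqref{eq:marginal}.
\end{theorem}

\begin{remark}
Without ties, exactly $k$ nodes have rank below $k$. If the scores are almost surely distinct, the proof therefore gives coverage exactly $k/(n+1)<1-\alpha+1/(n+1)$.
\end{remark}

\subsection{Asymptotic Conditional Validity}

Let $Z_i$ be the population quantity estimated by $\hat Z_i$. Write $W_i=(X_i,Z_i)$ and $\hat W_i=(X_i,\hat Z_i)$. These lie in $\R^q$, $q=d+p$, which we equip with the norm $|(x,z)|=\|x\|+\|z\|$.

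Throughout this subsection the pairs $(Y_i,W_i)$ are i.i.d., and $F(y\mid w)=P(Y_1\le y\mid W_1=w)$ is continuous in $y$ for almost every $w$. This is the continuity used in \cite{LLZ}; it holds whenever $(Y_1,W_1)$ has a joint density. The scores are
\[
S_j=|1/2-\hat F(Y_j\mid\hat W_j)|,
\]
where $\hat F$ is fitted on $\mathcal D_1$. In asymptotic statements, $j=j_n$ denotes an arbitrary deterministic sequence of indices in $I$. By choosing the worst index for each $n$, we see that a probability which tends to zero along all such sequences does so uniformly in $j$.

\begin{proposition}\label{prop:rank}
Suppose that, for every sequence $j\in I$,
\begin{equation}\label{eq:consistent}
\hat F(Y_j\mid\hat W_j)-F(Y_j\mid W_j)=o_P(1).
\end{equation}
Then Algorithm \ref{alg} satisfies \eqref{eq:conditional}.
\end{proposition}

The dependence among the fitted scores is unrestricted here. We prove each of the next two theorems by checking \eqref{eq:consistent}. For the first, let $\hat F^{(r)}$ be the estimator fitted after replacing $\hat Z_i$ by $Z_i$ for $i\le r$. Thus $\hat F^{(0)}=\hat F$, and $\hat F^{(n)}$ uses only the true covariates.

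\begin{theorem}[Conditional Validity for Stable Estimators]\label{thm:stable}
Algorithm \ref{alg} satisfies \eqref{eq:conditional} if
\begin{enumerate}
\item[(a)] $\max_{1\le r\le n}\max_{j\in I}|\hat F^{(r)}(Y_j\mid W_j)-\hat F^{(r-1)}(Y_j\mid W_j)|=o_P(1/n)$;
\item[(b)] $\max_{j\in I}|\hat F(Y_j\mid\hat W_j)-\hat F(Y_j\mid W_j)|=o_P(1)$;
\item[(c)] $\E|\hat F^{(n)}(Y_N\mid W_N)-F(Y_N\mid W_N)|\to0$.
\end{enumerate}
In Setting \ref{set:graphon} with Assumption \ref{as:equiv}, it satisfies \eqref{eq:marginal} whether or not (a)--(c) hold.
\end{theorem}

Next take a kernel $H:[0,\infty)\to[0,\infty)$ and a deterministic bandwidth $h=h_n>0$, and define
\begin{equation}\label{eq:kernel}
\hat F(y\mid w)=\frac{\sum_{i=1}^nH(|\hat W_i-w|/h)\,\one(Y_i\le y)}{\sum_{i=1}^nH(|\hat W_i-w|/h)},
\end{equation}
with $0/0=0$. One fact covers both sums in this ratio, the denominator being the case $y=\infty$.

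\begin{proposition}\label{prop:average}
Suppose that the law of $(Y_1,W_1)$ does not depend on $n$ and that $W_1$ has a density $f$. Let $g_n$ be probability densities on $\R^q$ with $\sup g_n=o(n)$ and $\int_{|u|>\delta}g_n(u)\,du\to0$ for every $\delta>0$. Then for $j\in I$ and each fixed $y\in[-\infty,\infty]$,
\[
\frac1n\sum_{i=1}^ng_n(W_i-W_j)\,\one(Y_i\le y)=f(W_j)F(y\mid W_j)+o_P(1).
\]
\end{proposition}

\begin{theorem}[Conditional Validity for Kernel Regression]\label{thm:kernel}
Suppose that the law of $(Y_1,W_1)$ does not depend on $n$ and that $W_1$ has a density. Let $\Delta_n=\max_{i\le N}\|\hat Z_i-Z_i\|$, and assume that
\begin{enumerate}
\item[(a)] $H$ is nonincreasing, $H(t_0)>0$ for some $t_0>0$, and $t^qH(t)\to0$ as $t\to\infty$;
\item[(b)] $h\to0$ and $nh^q\to\infty$;
\item[(c)] $H$ is $L$-Lipschitz and $\Delta_n=o_P(h^{q+1})$.
\end{enumerate}
Then Algorithm \ref{alg} with the estimator \eqref{eq:kernel} satisfies \eqref{eq:conditional}.
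\end{theorem}

The conditions on $H$ and $\Delta_n$ are those of Theorem 3 in \cite{LLZ}. In particular, the kernel need not be integrable over $\R^q$. That theorem further requires a rectangular support, a density bounded above and away from zero on it, $nh^q/|\log h|\to\infty$, and $|\log h|/\log\log n\to\infty$. It is therefore a special case of the statement above.

\begin{remark}
Gaussian covariates are now allowed. So is the expected degree $Z=\xi^2-\xi+1/2$ from the conditional coverage experiment in \cite{LLZ}, whose density $(z-1/4)^{-1/2}$ on $(1/4,1/2)$ is unbounded.
\end{remark}

\begin{remark}
Theorem \ref{thm:kernel} does not use Assumption \ref{as:equiv}. It can be applied directly to $Q_n\hat Z_i$ for any random orthogonal matrix $Q_n$, and this change leaves the scores unaltered. As in \cite{LLZ}, embeddings that are consistent only up to rotation are thus covered.
\end{remark}

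\begin{remark}
Near its end, the proof in \cite{LLZ} asserts that two integrals of the form $\int H(|w-w'|/h)f(w')\,dw'$, for two choices of norm, tend to $H(0)$. By dominated convergence they tend to zero. That step has no counterpart in our proof.
\end{remark}

A few more lines weaken the accuracy required of the network covariates. The three theorems do not depend on this addition.

\begin{proposition}\label{prop:rate}
Theorem \ref{thm:kernel} remains true if condition (c) is replaced by $\Delta_n=o_P(h)$, with no continuity assumption on $H$.
\end{proposition}

\section{Discussion}\label{sec:discussion}

Both kinds of validity are statements about the rank $R_N$. Symmetry bounds $P(R_N<k)$ from below for every $n$. Consistency makes $R_N/n$ close to a uniform variable that is independent of the test covariates. The second statement needs the fitted model to be accurate at a typical node only, so regions of low density do no harm.

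Like the original results, ours give no rate in \eqref{eq:conditional}. Theorem \ref{thm:kernel} also retains the assumption that a density exists, which excludes latent positions confined to a lower-dimensional surface. Proposition \ref{prop:rank} has no such restriction, so an extension to that case would only have to establish \eqref{eq:consistent}.

\section*{Appendix}

Beyond elementary probability, we use one textbook fact \cite[Proposition 8.5]{Folland}: if $\phi\in L^1(\R^q)$, then $\|\phi(\cdot+u)-\phi\|_1\to0$ as $u\to0$.

\bigskip
\noindent\textit{Proof of Theorem \ref{thm:marginal}.}
Assumption \ref{as:equiv}, followed by Assumption \ref{as:exch}, gives exchangeability:
\[
(Y^\sigma,X^\sigma,\hat Z^\sigma)\stackrel{a.s.}{=}\bigl(Y^\sigma,X^\sigma,\zeta(A^\sigma,X^\sigma)\bigr)\stackrel{d}{=}\bigl(Y,X,\zeta(A,X)\bigr)=(Y,X,\hat Z).
\]
Swapping the triples of $j\in I$ and $N$ fixes $\mathcal D_1$ and turns $R_N$ into $R_j$, so these ranks have the same law. If $I$ is listed by increasing score, with ties in any order, the first $k$ nodes have $R_j<k$. Hence, by \eqref{eq:rank},
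\[
(n+1)\,P(Y_N\in\widehat C_n)=\E\,\#\{j\in I:R_j<k\}\ge k\ge(n+1)(1-\alpha).\tag*{$\square$}
\]

\bigskip
\noindent\textit{Proof of Proposition \ref{prop:rank}.}
Let $U_j=|2F(Y_j\mid W_j)-1|$. Since $F$ is continuous in $y$, $U_j$ is uniform on $[0,1]$ conditionally on $W_j$. The $U_j$ are independent, and $2S_j-U_j=o_P(1)$ by \eqref{eq:consistent}.

If $a$ and $b$ are random variables and $b$ has a density bounded by $1$, then for every $\epsilon>0$,
\begin{equation}\label{eq:sign}
P\bigl(\one(a>0)\ne\one(b>0)\bigr)\le 2\epsilon+P(|a-b|>\epsilon),
\end{equation}
because the indicators agree when $|b|>\epsilon\ge|a-b|$. We apply this twice.

First take $a=2S_N-2S_j$ and $b=U_N-U_j$, where $n<j\le2n$. This shows that $\E|\one(S_j<S_N)-\one(U_j<U_N)|\to0$ uniformly in $j$. Averaging over $j$,
\[
\frac{R_N}{n}=\frac1n\sum_{j=n+1}^{2n}\one(U_j<U_N)+o_P(1)=U_N+o_P(1),
\]
where the last step holds because the sum is $\mathrm{Binomial}(n,U_N)$ given $U_N$.

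Next take $a=(k-R_N)/n$ and $b=1-\alpha-U_N$. Then $a-b=o_P(1)$, and $P(b>0\mid W_N)=1-\alpha$. By \eqref{eq:rank} and \eqref{eq:sign},
\[
\E\bigl|P(Y_N\in\widehat C_n\mid W_N)-(1-\alpha)\bigr|\le\E\bigl|\one(a>0)-\one(b>0)\bigr|\to0.\tag*{$\square$}
\]

\bigskip
\noindent\textit{Proof of Theorem \ref{thm:stable}.}
Using (b), then (a) summed over $r$, and then (c), we get
\[
\hat F(Y_j\mid\hat W_j)=\hat F^{(0)}(Y_j\mid W_j)+o_P(1)=\hat F^{(n)}(Y_j\mid W_j)+o_P(1)=F(Y_j\mid W_j)+o_P(1).
\]
Condition (c) applies to every $j\in I$ because the pairs $(Y_i,W_i)$ are i.i.d.\ and $\hat F^{(n)}$ uses only the first $n$ of them. Proposition \ref{prop:rank} now gives \eqref{eq:conditional}. The last claim follows from Theorem \ref{thm:marginal}, since Setting \ref{set:graphon} satisfies Assumption \ref{as:exch}. \hfill$\square$

\bigskip
\noindent\textit{Proof of Proposition \ref{prop:average}.}
Let $\phi(w)=f(w)F(y\mid w)$. Given $W_j=w$, the summands are i.i.d., lie in $[0,\sup g_n]$, and have mean $m_n(w)=\int g_n(u)\phi(w+u)\,du$. By Fubini's theorem and $\|\phi\|_1\le1$, for every $\delta>0$,
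\[
\|m_n-\phi\|_1\le\sup_{|u|\le\delta}\|\phi(\cdot+u)-\phi\|_1+2\int_{|u|>\delta}g_n(u)\,du .
\]
Hence $\|m_n-\phi\|_1\to0$, and the Lebesgue measure of $\{|m_n-\phi|>\epsilon\}$ tends to zero for each $\epsilon>0$. Since $W_j$ has the fixed density $f$, it follows that $m_n(W_j)=\phi(W_j)+o_P(1)$. The conditional variance of the average is then at most $m_n(W_j)\sup g_n/n=o_P(1)$. Chebyshev's inequality given $W_j$, with bounded convergence, completes the proof. \hfill$\square$

\bigskip
\noindent\textit{Proof of Theorem \ref{thm:kernel}.}
Let $f$ be the density of $W_1$, let $v$ be the volume of $\{|u|\le1\}$, and set
\[
\kappa=\int_{|u|\le1}H(|u|/h)\,du,\qquad g_n(u)=\kappa^{-1}H(|u|/h)\,\one(|u|\le1).
\]
By (a), $\kappa\ge H(t_0)\,v\,(t_0h)^q$ for large $n$, and $H(\delta/h)=o(h^q)$ for each $\delta>0$. Thus $\sup g_n=H(0)/\kappa=o(n)$ by (b), and $\int_{|u|>\delta}g_n\le vH(\delta/h)/\kappa\to0$. So Proposition \ref{prop:average} applies to $g_n$.

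Let $K_i=H(|\hat W_i-\hat W_j|/h)$ be the weights at node $j\in I$. The distances $|\hat W_i-\hat W_j|$ and $|W_i-W_j|$ differ by at most $2\Delta_n$, so (c) gives
\[
\max_{i\le n}\Bigl|\frac{K_i}{\kappa}-g_n(W_i-W_j)\Bigr|\le\frac{2L\Delta_n/h+H(1/h)}{\kappa}=o_P(1).
\]
Consequently, for each fixed $y\in[-\infty,\infty]$,
\begin{equation}\label{eq:sums}
\frac1{n\kappa}\sum_{i=1}^nK_i\,\one(Y_i\le y)=f(W_j)F(y\mid W_j)+o_P(1).
\end{equation}
The variable $f(W_j)$ is almost surely positive and has a fixed law. We may therefore divide \eqref{eq:sums} by its case $y=\infty$, which yields $\hat F(y\mid\hat W_j)=F(y\mid W_j)+o_P(1)$.

It remains to replace $y$ by $Y_j$. Let $G$ consist of $\pm\infty$ and the multiples of $1/M$ in $[-M,M]$, and let $Y^-\le Y_j<Y^+$ be consecutive points of $G$. Both $\hat F$ and $F$ are nondecreasing in $y$, so
\[
|\hat F(Y_j\mid\hat W_j)-F(Y_j\mid W_j)|\le\max_{y\in G}|\hat F(y\mid\hat W_j)-F(y\mid W_j)|+\bigl[F(Y^+\mid W_j)-F(Y^-\mid W_j)\bigr].
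\]
For fixed $M$ the maximum is $o_P(1)$. The expectation of the bracket does not depend on $n$ or $j$, and it tends to zero as $M\to\infty$ by continuity of $F$ in $y$ and bounded convergence. This proves \eqref{eq:consistent}, and Proposition \ref{prop:rank} gives \eqref{eq:conditional}. \hfill$\square$

\bigskip
\noindent\textit{Proof of Proposition \ref{prop:rate}.}
Condition (c) was used only to obtain \eqref{eq:sums}. Choose positive numbers $\gamma=\gamma_n\to0$ with $P(2\Delta_n>\gamma^2h)\to0$. Let $H_\pm(t)=H(\max\{t\mp\gamma^2,0\})$, and define $\kappa_\pm$ and $g_n^\pm$ from $H_\pm$ as $\kappa$ and $g_n$ were defined from $H$. For fixed $\delta>0$ and large $n$,
\[
\kappa_+\ge\kappa\ge\kappa_-\ge H(t_0)\,v\,(t_0h/2)^q,\qquad H_\pm(\delta/h)\le H(\delta/(2h))=o(h^q).
\]
Since also $H_\pm\le H(0)$, Proposition \ref{prop:average} applies to $g_n^+$ and $g_n^-$ as before.

For $t\ge\gamma$ we have $(1+2\gamma)t-\gamma^2\ge t+\gamma^2$, and hence $H_+((1+2\gamma)t)\le H_-(t)$. Rescaling the variable of integration by $1+2\gamma$ gives
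\[
\kappa_+\le(1+2\gamma)^q\bigl(\kappa_-+H(0)\,v\,(\gamma h)^q\bigr)=(1+o(1))\,\kappa_- ,
\]
so $\kappa_\pm/\kappa\to1$. On the event $2\Delta_n\le\gamma^2h$, monotonicity of $H$ gives, for all $i\le n$,
\[
\kappa_-\,g_n^-(W_i-W_j)\le K_i\le\kappa_+\,g_n^+(W_i-W_j)+H_+(1/h).
\]
Multiply by $\one(Y_i\le y)/(n\kappa)$ and sum over $i$. By Proposition \ref{prop:average}, both bounds equal $f(W_j)F(y\mid W_j)+o_P(1)$, which proves \eqref{eq:sums}. \hfill$\square$

\end{document}
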